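# Beyond the Triangular Bound for Graph Partitioning: Sorting Networks, Knapsack Trees, and Integrality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear relaxations for partitioning an $n$-vertex graph into clusters of weight at most $r$ at minimum cut cost. Papazaharias and Walteros proved that the triangular, flow, and path formulations have the same LP bound, which is given by weakened knapsack tree inequalities. We construct a formulation that implies all knapsack tree inequalities at full strength, together with all tree cover and block-decomposition inequalities. Its size is polynomial in $n$ and $r$, so it is compact for unit or polynomially bounded weights. Its worst-case integrality gap is $\Theta(\log r)$, and the gap is $O(\log h)$ on graphs with no $K_h$ minor. The three earlier formulations have gap $\Omega(r)$ already on paths. For arbitrary weights we obtain the same upper bounds on the gap with quasi-polynomial size. Finally, on complete graphs with unit weights and $r\approx n/2$, every linear relaxation that implies all dynamic-programming tree inequalities has exponential size.

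**Keywords:** graph partitioning, extended formulations, knapsack tree inequalities, integrality gap, sorting networks.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a graph with positive integer vertex weights $w$ and nonnegative edge costs $c$, and let $r\ge\max_v w_v$ be an integer. The graph partitioning problem asks for a cheapest edge set whose removal leaves only components of weight at most $r$.

Two kinds of relaxations are available. Compact formulations are easy to optimize over, but their bounds can be weak. Inequalities indexed by the subtrees of $G$ are stronger, but their separation is NP-hard. This paper shows that one extended formulation can imply the main families of the second kind, and it determines how much the bound improves as a result.

### 1.1 Related Work

Ferreira et al. [12] introduced the tree cover and knapsack tree inequalities. Papazaharias and Walteros [24] compared the triangular (TRI), flow (FLO), and path (PAT) formulations. Their main results state that FLO and PAT have the same projection onto the edge space, that this projection consists of weakened knapsack tree inequalities, and that TRI gives the same bound [24, Proposition 4, Theorems 5 and 6]. They also introduced the block-decomposition inequalities and the dynamic-programming (DP) tree inequalities. Because tree covers are hard to separate, they considered it unlikely that a compact formulation implies them [24, Section 5].

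The same bound is known in approximation algorithms as the spreading metric bound. Even et al. [11] rounded it while allowing clusters to exceed $r$. For unit weights, Lee [20] gave an $O(\log r)$-approximation that respects $r$. His last step calls a separate bisection-type algorithm, and its cost is not charged to the LP. For planar graphs with unary weights, the balanced cut algorithm of Garg, Saran, and Vazirani [14] respects a size bound exactly; see also Duan [10].

On a star, the knapsack tree inequalities are essentially the knapsack cover inequalities of Carr et al. [8]. Bazzi et al. [3] used monotone circuits to imply those approximately with quasi-polynomial size. Fiorini, Huynh, and Weltge [13] showed how a monotone formula strengthens a relaxation. These two papers are the closest in technique. We also borrow local moment variables from Sherali and Adams [26]. Sorting networks were used for a different extended formulation by Goemans [15].

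### 1.2 Our Contributions

We improve the projection theorems of [24] with a strictly stronger formulation, called SRT.

1. SRT has size polynomial in $n$ and $r$ and implies every knapsack tree, tree cover, and block-decomposition inequality (Theorem 1). Hence the compact formulation considered unlikely in [24] exists for polynomially bounded weights. A variant of quasi-polynomial size handles arbitrary weights with a loss of a factor two (Theorem 2).
2. The knapsack tree inequalities, and therefore both formulations, have integrality gap $O(\log r)$. The gap is $O(\log h)$ on $K_h$-minor-free graphs, and so it is constant on planar graphs (Theorem 3). The clusters never exceed $r$.
3. No linear formulation of subexponential size implies all DP tree inequalities on complete graphs (Theorem 4).

| Relaxation | Size | Worst-case integrality gap |
|---|---|---|
| TRI, FLO | polynomial | $\Omega(r)$, on paths |
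| FLO with all tree cover and block-decomposition inequalities | exponential | $\Omega(\sqrt r)$, on trees |
| SRT | polynomial in $n,r$ | $\Theta(\log r)$ |

The arguments based on monotone formulas in [3, 13] locate one element that certifies an inequality. If a tree exceeds the capacity by $D$, its knapsack tree inequality needs $D$ distinct units of weight outside the root's cluster. We obtain them from $D$ disjoint routes through a sorting network.

Our results are theoretical. The polynomial in Theorem 1 has very large degree, and we report no computations.

Section 2 fixes notation. Section 3 gives the formulations, Section 4 analyzes their bounds, and Section 5 treats the DP tree inequalities.

## 2 Notation and Background

Let $n=|V|$ and $m=|E|$, and assume $r\ge2$. We write $w(X)$ and $y(F)$ for sums over the vertices or edges of a set or subgraph, $\delta(X)$ for the edges leaving $X$, and $a^+=\max\{a,0\}$.

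An edge set $S$ is *feasible* if every component of $(V,E\setminus S)$ has weight at most $r$. Let $\mathscr P$ be the convex hull of the incidence vectors $y^S$ of feasible sets. The *integrality gap* of a relaxation is the supremum, over $c$, of the integer optimum divided by the LP optimum. The *size* of a formulation is its number of inequalities. The constraints of our formulations do not depend on $c$.

A *tree cover* is a subtree $T$ of $G$ with excess $D(T)=w(T)-r>0$. Fix a root $k\in V(T)$, and let $T_e$ be the subtree that the edge $e$ separates from $k$. We consider the following valid inequalities:

$$\sum_{e\in E(T)} w(T_e)\,y_e\ge D(T),\tag{1}$$

$$\sum_{e\in E(T)} y_e\ge 1,\tag{2}$$

$$\sum_{e\in E(T)} \min\{w(T_e),\,r,\,D(T)\}\,y_e\ge D(T),\tag{3}$$

$$\sum_{e\in E(T)} \min\{w(T_e),\,D(T)\}\,y_e\ge D(T).\tag{4}$$

Together with $0\le y\le1$, family (1) is the projection of FLO and of PAT [24]. Family (2) consists of the *tree cover inequalities*, and its 0/1 solutions are exactly the feasible sets. Family (3) consists of the *knapsack tree inequalities*. For $y\ge0$, (3) implies (4), and (4) implies (1) and (2).

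Let $H$ be a connected subgraph with $w(H)>r$, and let $\lambda(B)$ be the edge connectivity of a block $B$ of $H$. The *block-decomposition inequality* of $H$ is

$$\sum_{B}\sum_{e\in E(B)}\frac{y_e}{\lambda(B)}\ge1.\tag{5}$$

We use four published results.

* **Sorting networks** [1]. A sorting network with $W$ inputs and depth $O(\log W)$ can be constructed in time polynomial in $W$.
* **Threshold formulas** [4]. Every threshold function of $n$ variables with nonnegative weights has a monotone formula of size $n^{O(\log n)}$.
* **Random partitions** [9, Theorem 2]. Let $G$ be $K_h$-minor-free with edge lengths $y\ge0$, and let $\Lambda>0$. There is a random partition of $V$ into parts of diameter at most $\Lambda$, measured in $G$, that separates the ends of each edge $e$ with probability $O(\log h)\,y_e/\Lambda$. For fixed $h$, such a partition with a constant in place of $O(\log h)$ can be sampled in polynomial time [19].
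* **Shifted matching matrix** [6, Theorems 2.8 and 3.1], extending [25]. For even $\ell$, the matrix with entries $|\delta(U)\cap M|-\frac12$, indexed by the odd vertex sets $U$ and the perfect matchings $M$ of $K_\ell$, has nonnegative rank $2^{\Omega(\ell)}$.

## 3 Extended Formulations

### 3.1 A Block for One Root

Fix a root $k$, multiplicities $\omega\in\mathbb Z_+^V$, and an integer $b\ge0$. We build a polytope $\mathscr B(k,\omega,b)$ that models a cluster $C\ni k$ with $\omega(C)\le b$. Its starting point is the homogenized distance system of FLO, namely the cone

$$\mathscr C_k=\{(\mu,x,y):\ 0\le x_v\le\mu\ (v\in V),\ \ x_k=\mu,\ \ |x_i-x_j|\le y_{ij}\le\mu\ (ij\in E)\}.$$

Take a sorting network with $W=\omega(V)$ inputs and depth $L=O(\log W)$. Each comparator has two incoming wires and two outgoing wires. The outgoing wires carry the maximum and the minimum of the incoming values. The output wires $o_1,\dots,o_W$ carry the input values in nonincreasing order. Each vertex $v$ owns $\omega_v$ input wires, and $v(p)$ denotes the owner of the input wire $p$.

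A *route* $\gamma$ is a sequence of wires from an input to an output in which any two consecutive wires enter and leave one comparator. Its *window* $J(\gamma)$ consists of its own wires and all wires of its comparators. There are at most $W2^L$ routes, and $|J(\gamma)|\le3L+1$.

An assignment $\sigma\in\{0,1\}^{J(\gamma)}$ is *admissible* if it satisfies two conditions:

* it obeys every comparator of $\gamma$;
* if $\gamma$ ends at $o_t$ with $t>b$, then $\sigma(o_t)=0$.

For every set $I$ of wires contained in a window, and for $I=\emptyset$, introduce a vector variable $z_I\in\mathbb R\times\mathbb R^V\times\mathbb R^E$. Let $\phi$ be a function of the wire values $s$ that is a sum of functions, each depending on one window only. It has a unique multilinear expansion $\phi=\sum_I\phi_I\prod_{g\in I}s_g$, and we put $\Psi(\phi)=\sum_I\phi_Iz_I$. The map $\Psi$ is linear.

Let $\mathbf 1_\sigma$ be the indicator that $s$ agrees with $\sigma$. The polytope $\mathscr B(k,\omega,b)$ consists of the pairs $(x,y)$ for which some $z$ satisfies the following, for all routes $\gamma$ and all $\sigma\in\{0,1\}^{J(\gamma)}$:

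$$z_\emptyset=(1,x,y)\in\mathscr C_k;\tag{6a}$$

$$\Psi(\mathbf 1_\sigma)\in\mathscr C_k;\tag{6b}$$

$$\Psi(\mathbf 1_\sigma)=0\quad\text{if }\sigma\text{ is not admissible};\tag{6c}$$

$$\text{the coordinate }x_{v(p)}\text{ of }\Psi(\mathbf 1_\sigma)\text{ is }0\quad\text{if }\gamma\text{ starts at }p\text{ and }\sigma(p)=0.\tag{6d}$$

If $W=0$, only (6a) is present. Otherwise the system has $O((n+m)W16^L)$ variables and constraints, which is polynomial in $n$ and $W$.

**Proposition 1.** *Let $k\in C\subseteq V$ with $\omega(C)\le b$, and let $y\in[0,1]^E$ equal $1$ on $\delta(C)$. Then $(\mathbf 1_C,y)\in\mathscr B(k,\omega,b)$.*

*Proof.* Give the value $1$ to the input wires owned by $C$ and the value $0$ to the others. Let $s$ be the resulting wire values, and set $z_I=(1,\mathbf 1_C,y)\prod_{g\in I}s_g$. Then $\Psi(\phi)=\phi(s)(1,\mathbf 1_C,y)$ for every $\phi$. At most $b$ outputs equal $1$, so $s$ is admissible on every window. Constraints (6a)–(6d) follow. □

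**Proposition 2.** *Let $(x,y)\in\mathscr B(k,\omega,b)$, and let $N\subseteq V$ satisfy $D:=\omega(N)-b>0$. For each $v\in N$, let $f^v$ be a convex combination of incidence vectors of $k$–$v$ paths. Then, for every $\theta\in\mathbb R_+^E$,*

$$\sum_{e\in E}\Big(D\theta_e+\sum_{v\in N}\omega_v\,(f^v_e-\theta_e)^+\Big)y_e\ \ge\ D.\tag{7}$$

*Proof.* Let $s^N$ be the wire values obtained when exactly the input wires owned by $N$ equal $1$. Given an arbitrary 0/1 assignment $s$ to the wires, call a wire $g$ *marked* if $s^N_g=1$ and $s_g=0$.

Suppose $s$ obeys a given comparator. We claim that the comparator has at least as many marked incoming wires as marked outgoing wires.

* If the maximum wire is marked, then both incoming wires have $s=0$, and at least one has $s^N=1$.
* If the minimum wire is marked, then both incoming wires have $s^N=1$, and at least one has $s=0$.
* If both outgoing wires are marked, these two statements show that both incoming wires are marked.

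For every comparator and every value of $s$ on its four wires, fix a bijection between its incoming and outgoing wires. When $s$ obeys the comparator, choose the bijection so that each marked outgoing wire is paired with a marked incoming wire. Otherwise choose it arbitrarily.

For every $s$, these bijections split the network into $W$ disjoint routes. Let $\chi_\gamma(s)$ indicate that $\gamma$ is one of them. The function $\chi_\gamma$ depends only on $J(\gamma)$. For every input $p$ and output $o_t$,

$$\sum_{\gamma\text{ starts at }p}\chi_\gamma=1,\qquad\sum_{\gamma\text{ ends at }o_t}\chi_\gamma=1.$$

These identities hold for all $s$, including assignments that violate comparators. They are therefore identities of multilinear polynomials, and we may apply $\Psi$ to them.

Put $Z_\gamma=\Psi(\chi_\gamma)$. This is the sum of $\Psi(\mathbf 1_\sigma)$ over the $\sigma$ with $\chi_\gamma(\sigma)=1$, so $Z_\gamma\in\mathscr C_k$. The vectors $Z_\gamma$ sum to $(1,x,y)$ over the routes with a given first wire, and also over the routes with a given last wire.

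Let $\Gamma$ be the set of routes that end at one of the $D$ outputs $o_t$ with $b<t\le\omega(N)$. Take $\gamma\in\Gamma$ with first wire $p$, and an admissible $\sigma$ with $\chi_\gamma(\sigma)=1$. The last wire of $\gamma$ is marked. Following the bijections backwards shows that $p$ is marked, so $v(p)\in N$ and $\sigma(p)=0$. By (6c) and (6d), we conclude that $Z_\gamma=0$ if $v(p)\notin N$, and that the coordinate $x_{v(p)}$ of $Z_\gamma$ is always zero.

For $v\in N$, let $(\mu^v,\xi^v,y^v)\in\mathscr C_k$ be the sum of $Z_\gamma$ over the routes of $\Gamma$ that start at a wire owned by $v$. We have shown that

$$\sum_{v\in N}\mu^v=D,\qquad\sum_{v\in N}y^v=Dy,\qquad0\le y^v\le\omega_vy,\qquad\xi^v_k=\mu^v,\qquad\xi^v_v=0.$$

The last two equations imply that every $k$–$v$ path has $y^v$-length at least $\mu^v$. Hence

$$D\le\sum_{e}\sum_{v\in N}f^v_e\,y^v_e\le\sum_e\Big(\theta_e\sum_{v\in N}y^v_e+\sum_{v\in N}(f_e^v-\theta_e)^+y^v_e\Big),$$

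and the right side is at most the left side of (7). □

### 3.2 The Sorting Formulation

We use one block for each root. A few product variables $q$ account for the term $r$ in (3). Below, $(i,j)$ ranges over both orientations of every edge.

$$\text{(SRT):}\qquad\min\ \sum_{e\in E}c_ey_e\tag{8a}$$

$$(x^k,y)\in\mathscr B(k,w,r),\qquad\sum_{v\in V}w_vx^k_v\le r,\qquad k\in V;\tag{8b}$$

$$\max\{0,\ x^j_v-x^i_v\}\le q_{ijv}\le y_{ij},\qquad\text{all }(i,j)\text{ and }v\in V;\tag{8c}$$

$$\sum_{v\in V}w_v\,q_{ijv}\le r\,y_{ij},\qquad\text{all }(i,j).\tag{8d}$$

Let $\mathscr Q$ be the projection of this linear program onto the $y$-space.

**Theorem 1.** *SRT can be constructed in time polynomial in $n$ and $r$. Its projection $\mathscr Q$ contains $\mathscr P$, lies in $[0,1]^E$, and satisfies all inequalities (1)–(5). In particular, its integer points are the feasible sets, and its LP bound is at least that of TRI, FLO, and PAT.*

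*Proof.* The size bound follows from $w(V)\le nr$.

Given a feasible $S$, let $x^k$ indicate the component of $k$ in $(V,E\setminus S)$, and put $q_{ijv}=y^S_{ij}x^j_v$. Proposition 1 gives (8b). Constraints (8c) and (8d) hold because $x^i=x^j$ whenever $ij\notin S$. Thus $\mathscr P\subseteq\mathscr Q$, and (6a) gives $\mathscr Q\subseteq[0,1]^E$.

Now let $y\in\mathscr Q$, and let $T$ be a tree cover with root $k$ and excess $D$. Apply (7) with $N=V(T)$ and with $f^v$ the path from $k$ to $v$ in $T$. Set $\theta_e=1$ if $e\in E(T)$ and $w(T_e)>D$, and set $\theta_e=0$ otherwise. The result is (4). When $D\le r$, this is also (3).

Suppose $D>r$, and orient $T$ away from $k$. Since $x^v_v=1$, telescoping (8c) along the path from $k$ to $v$ shows that $1-x^k_v$ is at most the sum of $q_{ijv}$ over that path. Multiplying by $w_v$ and summing over $V(T)$ gives

$$D\le\sum_{v\in V(T)}w_v(1-x^k_v)\le\sum_{(i,j)\in E(T)}\ \sum_{v\in V(T_{ij})}w_vq_{ijv}\le\sum_{e\in E(T)}\min\{w(T_e),r\}\,y_e .$$

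This is (3). Inequalities (1) and (2) follow from (4).

For (5), put $\theta_e=1/\lambda(B)$ on the edges of each block $B$ of $H$, and $\theta_e=0$ elsewhere. Every cut of $H$ splits some block, so it has $\theta$-capacity at least $1$. Fix $k\in V(H)$. By max-flow min-cut, each $v\in V(H)$ has a convex combination $f^v\le\theta$ of $k$–$v$ paths. With $N=V(H)$, inequality (7) becomes $D\,\theta\cdot y\ge D$, which is (5). □

Theorem 1 is consistent with the NP-hardness of separating (2). A point outside $\mathscr Q$ need not violate any tree cover inequality.

### 3.3 Large Weights

When $r$ is exponentially large, we combine the block with the split into heavy and light items used in [3].

**Theorem 2.** *For arbitrary positive integer weights, there is a linear formulation of size $n^{O(\log n)}\log r$ whose projection contains $\mathscr P$ and has the following property: each of its points $y$ lies in $[0,1]^E$ and satisfies (1), and $2y$ satisfies (4).*

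*Proof.* Consider a root $k$, a power of two $\tau$ with $1\le\tau\le w(V)$, and an integer $b\in[-2n,4n^2]$. Call $v$ *heavy* if $w_v>4n\tau$. Put $\omega_v=0$ for heavy $v$ and $\omega_v=\lfloor w_v/\tau\rfloor$ otherwise, so that $\omega(V)\le4n^2$. Let $\mathscr A$ be the $y$-projection of $\mathscr B(k,\omega,b)$, with $\mathscr A=\emptyset$ if $b<0$.

Let $\varphi$ be a monotone formula of size $n^{O(\log n)}$, in the statements "$v\notin C$" for heavy $v$, that expresses the condition

$$\text{the heavy vertices of }C\text{ weigh at most }r-\tau(b+1).$$

Following [13], turn $\varphi$ into a polytope. Replace the leaf "$v\notin C$" by $\{(x,y):(1,x,y)\in\mathscr C_k,\ x_v=0\}$. Replace each conjunction by an intersection, and each disjunction by the convex hull of a union. A constant formula gives the empty set or the whole set $\{(x,y):(1,x,y)\in\mathscr C_k\}$. Let $\mathscr A'$ be the $y$-projection of the result.

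Our formulation intersects FLO with the sets $\operatorname{conv}(\mathscr A\cup\mathscr A')$ for all $(k,\tau,b)$. The size bound follows from [13, Proposition 3] and Balas's formulation of a union [2].

Let $S$ be feasible, and let $C$ be the component of $k$. If $\omega(C)\le b$, then $y^S\in\mathscr A$. Otherwise the light vertices of $C$ weigh at least $\tau(b+1)$. Then $\varphi$ is true at $C$, and $y^S\in\mathscr A'$ by induction on the formula. So the projection contains $\mathscr P$.

Now fix a tree cover $T$ with root $k$, vertex set $N$, and excess $D$. Put $a_e=\min\{w(T_e),D\}$ on $T$. Let $\tau$ be the largest power of two not exceeding $\max\{1,D/(2n)\}$. Then $D<4n\tau$ and $n(\tau-1)\le D/2$. Put $D'=\lceil D/(2\tau)\rceil\le2n$ and $b=\omega(N)-D'$. We show that $a\cdot y\ge D/2$ on both $\mathscr A$ and $\mathscr A'$.

On $\mathscr A$, Proposition 2 gives $\sum_{e\in E(T)}\min\{\omega(T_e),D'\}\,y_e\ge D'$. Multiplying by $D/D'\le2\tau$ gives $2a\cdot y\ge D$.

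For $\mathscr A'$, note that the heavy vertices of $N$ weigh at least

$$r+D-\tau\omega(N)-n(\tau-1)\ \ge\ r-\tau(b+1)+\tfrac D2-\tau(D'-1)\ >\ r-\tau(b+1).$$

So $\varphi$ is false at $N$. We claim that $a\cdot y\ge D$ on the polytope of every subformula that is false at $N$. A false leaf corresponds to a heavy $v\in N$. On its polytope, the path of $T$ from $k$ to $v$ has $y$-length at least $1$. All coefficients on that path equal $D$, because $w_v>D$. A false conjunction has a false child, and a false disjunction has only false children. The claim follows by induction. □

## 4 Strength of the LP Bounds

### 4.1 The Earlier Formulations

**Proposition 3.** *With unit weights and for infinitely many $r$, the relaxation (1) has gap at least $(r+1)/2$ on paths, and the relaxation given by (1), (2), and (5) has gap $\Omega(\sqrt r)$ on trees.*

*Proof.* Take a path with $2a$ vertices, unit costs, and $r=2a-1$. Put $y=1/a$ on the middle edge and $0$ elsewhere. The only tree cover is the whole path, and (1) holds for every root. The integer optimum is $1$.

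For the second statement, take a path with $2a^2$ vertices and attach $2a$ leaves to one end. Let $r=2a^2+a$. Path edges cost $a$ and leaf edges cost $1$. A feasible set contains a path edge or at least $a$ leaf edges, so it costs at least $a$.

Put $y=1/a$ on the leaf edges and on the middle path edge, and $0$ elsewhere. This point costs $3$. A tree cover omits some number $t\le a-1$ of vertices and has excess $a-t$. It contains more than $a$ leaf edges, so (2) holds. On a tree, (5) is the same family as (2). Finally, at least $a^2-t$ vertices of the cover lie at $y$-distance at least $1/a$ from its root. Thus the left side of (1) is at least $(a^2-t)/a\ge a-t$. □

### 4.2 Rounding the Knapsack Tree Inequalities

Components of $G$ can be treated separately, so assume that $G$ is connected. Fix $y\ge0$ satisfying (4). Let $d$ be the shortest-path distance with lengths $y$, and let $B(v,t)$ be the closed ball of radius $t$. The rounding uses (4) only through the next statement.

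**Proposition 4.** *Let $H$ be a subtree of $G$, possibly a single vertex, with $y(H)\le1$. For every $N\subseteq V$,*

$$\sum_{v\in N}w_v\,d(v,H)\ \ge\ \big(w(N)-r\big)\big(1-y(H)\big).\tag{9}$$

*Proof.* Run Dijkstra's algorithm from $V(H)$. This gives trees $H=T^0\subset T^1\subset\cdots$, each obtained by adding a nearest remaining vertex along a shortest path. For $0\le t\le w(V)$, define

$$\Phi(t)=\min\Big\{\sum_vu_v\,d(v,H):\ 0\le u\le w,\ \sum_v u_v=t\Big\}.$$

The greedy solution is optimal. Hence $\Phi$ is linear between consecutive points of $0,w(T^0),w(T^1),\dots$, and $\Phi(w(T^j))=\sum_{v\in V(T^j)}w_vd(v,H)$.

We claim that $\Phi(t)\ge(t-r)(1-y(H))$ at each of these points. This is trivial if $t\le r$. For $t=w(T^j)>r$, apply (4) to $T^j$ with a root in $H$. Bound the coefficients on $H$ by $t-r$, and bound the others by $w(T^j_e)$. This gives $t-r\le(t-r)y(H)+\Phi(t)$, as claimed.

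By linear interpolation, the claim holds for all $t$. Take $t=w(N)$. □

Call $\beta\ge1$ a *separation factor* for $y$ if, for every $\Lambda\in(0,1/16]$, some random partition of $V$ into parts of $d$-diameter at most $\Lambda$ separates the ends of each edge $e$ with probability at most $\beta y_e/\Lambda$. By [9], $\beta=O(\log h)$ is a separation factor when $G$ is $K_h$-minor-free.

For every graph, $\beta=4(1+\ln 2r)$ is a separation factor. We recall the argument of [7], which was applied to this problem in [20]. By (9) with $H$ a single vertex, every ball of radius $1/2$ has weight at most $2r$. Choose $R$ uniformly in $[\Lambda/4,\Lambda/2]$, and order $V$ randomly. Assign each vertex to the first vertex within distance $R$ of it.

We may assume that the edge $uv$ has $y_{uv}\le\Lambda/2$. Then at most $2r$ centers can reach $u$ or $v$. The $j$-th closest of them is the first to reach $\{u,v\}$ and separates the pair only if two independent events occur: it precedes the $j-1$ closer centers, and $R$ lies in an interval of length at most $y_{uv}$. Summing $4y_{uv}/(j\Lambda)$ over $j\le 2r$ gives the bound.

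The proof below first partitions the graph and then repairs each overweight part, as in [20]. Unlike there, the repair is paid for by $y$. It draws on ideas from elsewhere: the radii resemble those in facility location [22], the two cases mirror rent-or-buy network design [18], the first case uses partitions at a locally varying scale as in [21], and the second grows moats as in [16].

**Theorem 3.** *Let $y\ge0$ satisfy (4), and let $\beta$ be a separation factor for $y$. For every $c\ge0$, there is a feasible set $S$ with $c(S)\le400\beta\,c\cdot y$. Consequently, the knapsack tree relaxation, SRT, and the formulation of Theorem 2 have integrality gap $O(\log r)$ on all graphs and $O(\log h)$ on $K_h$-minor-free graphs.*

*Proof.* Sample a partition with $\Lambda=1/16$, and delete the edges between different parts. The expected cost is at most $16\beta\,c\cdot y$.

Fix a part $N$ with $D:=w(N)-r>0$. By (9) with $H$ a vertex of $N$, we have $D\le w(N)/16$, and so $D<r$. Let $\delta_N(A)$ denote the edges of $G[N]$ with exactly one end in $A$, and put $c_N=\sum_{e\in E(G[N])}c_ey_e$. It suffices to split $N$ into pieces of weight at most $r$ at expected cost at most $384\beta c_N$, since the graphs $G[N]$ are edge-disjoint.

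For $v\in N$, define

$$\rho(v)=\min\{t\ge0:\ w(N\cap B(v,t))\ge D\}.$$

Then $\rho(v)\le1/16$ and $|\rho(u)-\rho(v)|\le d(u,v)$.

**Case 1: $\sum_{v\in N}w_v\rho(v)\ge D/8$.**

For $t>0$, let $U_t=\{v\in N:\rho(v)/2\le t<\rho(v)\}$. Let $\Lambda(t)$ be the largest number of the form $2^i$, $i\in\mathbb Z$, that is at most $t$. Sample a fresh partition for each scale $\Lambda(t)$ with $U_t\neq\emptyset$. Let $\mathcal S_t$ consist of the nonempty intersections of $U_t$ with the parts at scale $\Lambda(t)$. If $v\in A\in\mathcal S_t$, then $A\subseteq N\cap B(v,t)$ and $t<\rho(v)$. Hence $w(A)<D$.

Let $\alpha_A$ be the Lebesgue measure of $\{t:A\in\mathcal S_t\}$. For every $v\in N$,

$$\sum_{A\ni v}\alpha_A=\rho(v)/2.$$

Consider an edge $e=uv$ of $G[N]$. The values of $t$ for which exactly one end lies in $U_t$ have measure at most $\frac32|\rho(u)-\rho(v)|\le\frac32y_e$. The values for which both ends lie in $U_t$ have measure at most $\rho(u)/2$. For each of the latter, $\Lambda(t)>\rho(u)/4$, so the ends are separated with probability at most $4\beta y_e/\rho(u)$. When they are separated, $e$ lies on the boundary of two sets. Therefore

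$$\mathbb E\sum_{A:\,e\in\delta_N(A)}\alpha_A\le\tfrac32y_e+4\beta y_e\le6\beta y_e.$$

Thus $Z=\sum_A\alpha_A\,c(\delta_N(A))$ has expectation at most $6\beta c_N$.

Now select sets greedily, starting from $X=\emptyset$. As long as $w(X)<D$,

$$\sum_A\alpha_A\,w(A\setminus X)=\frac12\sum_{v\in N\setminus X}w_v\rho(v)\ge\frac12\Big(\frac D8-\frac D{16}\Big)=\frac D{32}.$$

So some $A$ with $\alpha_A>0$ satisfies $w(A\setminus X)>0$ and $c(\delta_N(A))\le(32Z/D)\,w(A\setminus X)$. Delete $\delta_N(A)$ and add $A$ to $X$.

At the end, $D\le w(X)<2D$. The total cost is at most $64Z$, whose expectation is at most $384\beta c_N$. Each remaining component of $G[N]$ lies inside a selected set or inside $N\setminus X$. In both cases it weighs at most $r$.

**Case 2: $\sum_{v\in N}w_v\rho(v)<D/8$.**

Scan $N$ in nondecreasing order of $\rho$. Add $v$ to a set $F$ unless $F$ already contains a vertex within distance $4\rho(v)$ of $v$. Then

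$$d(v,F)\le4\rho(v)\quad(v\in N),\qquad d(f,f')>4\max\{\rho(f),\rho(f')\}\quad(f\ne f'\in F).$$

Let $M$ be the length of a minimum spanning tree of $(F,d)$. The union of the corresponding shortest paths contains a tree $H$ with $F\subseteq V(H)$ and $y(H)\le M$. If $y(H)\le1$, then (9) gives

$$D\,(1-y(H))\le4\sum_{v\in N}w_v\rho(v)<D/2.$$

Hence $M>1/2$ in any case, and in particular $|F|\ge2$.

For $t\ge0$, join two vertices of $F$ when their distance is at most $2t$, and let $\mathcal X_t$ be the set of components. Kruskal's algorithm gives $M=2\int_0^\infty(|\mathcal X_t|-1)\,dt$. Measure pairs $(X,t)$ with $X\in\mathcal X_t$ by counting in $X$ and integrating in $t$. The pairs with $X\ne F$ have total measure at least $M/2>1/4$.

Discard the pairs $(\{f\},t)$ with $t<\rho(f)$. Since $\{f\}\in\mathcal X_t$ for all $t\le2\rho(f)$, at most half of the measure is discarded. The retained pairs therefore have measure more than $1/8$. For each of them, put

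$$A(X,t)=\{v\in N:\ d(v,X)\le t\}.$$

Both $A(X,t)$ and its complement in $N$ weigh at least $D$:

* Some $f\in X$ has $\rho(f)\le t$. For a singleton this is the retention rule. Otherwise $4\rho(f)<d(f,f')\le2t$ for some $f,f'\in X$. Hence $A(X,t)\supseteq N\cap B(f,\rho(f))$.
* Any $f'\in F\setminus X$ has $d(f',X)>\max\{2t,4\rho(f')\}\ge t+\rho(f')$. Hence $N\cap B(f',\rho(f'))$ is disjoint from $A(X,t)$.

Since $w(N)=r+D$, both sides weigh at most $r$. Thus deleting $\delta_N(A(X,t))$ repairs $N$, for any retained pair.

It remains to find a cheap pair. For fixed $t$, no vertex is within distance $t$ of two different components. Let $uv$ be an edge of $G[N]$, and fix a vertex $f_u\in F$ nearest to $u$. If $u\in A(X,t)$ and $v\notin A(X,t)$, then $X$ is the component containing $f_u$, and

$$d(u,f_u)\le t<d(v,f_u)\le d(u,f_u)+y_{uv}.$$

Counting both orientations, the pairs that cut $uv$ have measure at most $2y_{uv}$. By averaging, some retained pair has cost at most $16c_N$.

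This proves the bound. For the formulation of Theorem 2, apply it to $2y$. □

### 4.3 Tightness and an Algorithm

**Proposition 5.** *There are cubic graphs with unit weights and costs and $n=2r$ on which SRT has gap $\Omega(\log r)$. Hence both gap bounds of Theorem 3 are tight for SRT and for the knapsack tree relaxation.*

*Proof.* Take cubic expanders, so that $|\delta(X)|\ge\eta|X|$ whenever $|X|\le n/2$, for an absolute constant $\eta>0$. Every feasible set has at least $\eta r$ edges.

Let $R=\lfloor\log_2r\rfloor-1\ge1$. Every ball of hop radius $R-1$ has at most $r$ vertices. We show that the point $y\equiv1/R$, whose cost is $3r/R$, lies in $\mathscr Q$.

Fix $k$, and let $C_0,\dots,C_{R-1}$ be the balls around $k$ of hop radii $0,\dots,R-1$. Their cuts are disjoint. Let $y^t$ equal $1$ on $\delta(C_t)$, equal $0$ on the other cuts, and equal $1/R$ on all remaining edges. By Proposition 1, $(\mathbf 1_{C_t},y^t)\in\mathscr B(k,w,r)$. Averaging over $t$ gives (8b) with $x^k_v=(1-\operatorname{hop}(k,v)/R)^+$.

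Put $q_{ijv}=(x^j_v-x^i_v)^+$. This is at most $1/R$, and it vanishes unless $\operatorname{hop}(j,v)<R$. Hence (8c) and (8d) hold, and the gap is at least $\eta R/3$. Finally, these graphs have no $K_{2r+1}$ minor. □

The rounding also gives an algorithm that does not need SRT. We use the round-or-separate method of [8].

**Corollary 1.** *For every fixed $h$, graph partitioning on $K_h$-minor-free graphs, with integer weights and costs given in binary, has a constant-factor approximation algorithm that runs in expected polynomial time.*

*Proof.* Use the partitions of [19], so that $\beta$ is constant. The proof of Theorem 3 then runs in polynomial time. Only $O(n)$ scales occur for each part, and both cases produce polynomially many distinct sets. Each use of (9) rests on at most $n$ explicit inequalities (4), which can be tested first.

For an integer $\zeta$, run the ellipsoid method [17] on $\{y\in[0,1]^E:\ (4),\ c\cdot y\le\zeta\}$. At a query point satisfying the box and cost constraints, run the rounding with these tests. By Markov's inequality, with probability at least $1/2$ it returns a violated inequality (4) or a feasible set of cost at most $800\beta\zeta$. Repeat until one of these happens.

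If no such feasible set is ever returned, the ellipsoid method certifies that the polytope is empty, so $\zeta$ is below the optimum. Binary search on $\zeta$ completes the algorithm. □

## 5 The Dynamic-Programming Tree Inequalities

The DP tree inequalities of [24] have nonnegative coefficients. For each subtree $T$ of $G$, they describe the dominant of the convex hull of the problem on $T$.

SRT implies all of them up to an absolute constant factor. Indeed, the restriction of $y\in\mathscr Q$ to $T$ satisfies (4) on $T$, and we can apply Theorem 3 on $T$ with the coefficients of the inequality as costs. We now show that implying them exactly requires exponential size.

**Theorem 4.** *Let $\ell$ be even, and let $G=K_n$ with $n=2\ell+1$, unit weights, and $r=\ell+2$. Suppose a polyhedron contains $\mathscr P$ and satisfies the DP tree inequalities of all spanning trees of depth two. Then every linear extended formulation of it has size $2^{\Omega(n)}$.*

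*Proof.* Write $V=\{k\}\cup X_0\cup X_1$ with $|X_0|=|X_1|=\ell$, and fix a perfect matching $M_1$ of $X_1$.

Given a perfect matching $M$ of $X_0$, orient each pair of $M\cup M_1$, and form the spanning tree with the $\ell$ legs $k$–$u$–$v$. The component of $k$ contains at most $\ell+1$ other vertices, so it contains at most $\ell/2$ complete legs. Hence $\sum_{uv}(y_{ku}+y_{uv})\ge\ell/2$ is valid for the problem on this tree, and the polyhedron satisfies it. Averaging with the tree obtained by reversing every pair gives

$$\sum_{uv\in M\cup M_1}\Big(y_{uv}+\tfrac12y_{ku}+\tfrac12y_{kv}\Big)\ge\frac\ell2.\tag{10}$$

Given an odd set $U\subseteq X_0$, add $(\ell+1-|U|)/2$ pairs of $M_1$ to it, obtaining a set $C$ of size $\ell+1$. The edge set $S=\delta(C\cup\{k\})$ is feasible, because its two sides have $\ell+2$ and $\ell-1$ vertices.

Let $t=|\delta(U)\cap M|$, and evaluate (10) at $y^S$. Each of the $t$ pairs split by $C$ contributes $3/2$. Each of the $(\ell-1-t)/2$ pairs outside $C$ contributes $1$. The other pairs contribute $0$. The slack of (10) is therefore $t-\frac12$.

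If a polyhedron has an extended formulation of size $\sigma$, then any matrix of slacks of its valid inequalities at its points has nonnegative rank at most $\sigma+1$ [5]. Our slacks form the shifted matching matrix of Section 2, so $\sigma=2^{\Omega(\ell)}$. □

A recent preprint [23] gives a $2^{\Omega(\ell)}$ lower bound on the positive semidefinite rank of the same matrix. Given that result, the proof above also applies to semidefinite formulations.

## 6 Conclusions

The common bound of TRI, FLO, and PAT can be far from what compact formulations achieve. For polynomially bounded weights, SRT implies the knapsack tree, tree cover, and block-decomposition inequalities with polynomial size. It lowers the worst-case integrality gap from $\Omega(r)$ to $\Theta(\log r)$, and to a constant on every proper minor-closed class. The DP tree inequalities behave differently: they are implied up to a constant factor, but implying them exactly can require exponential size.

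Two limitations remain. For weights given in binary, our formulations have pseudo-polynomial or quasi-polynomial size. The degree of the polynomial in Theorem 1 is also inherited from [1], so a formulation of comparable strength and practical size remains to be found.
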